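\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{tablex}[theorem]{Table}
\def\paragraph#1{\vspace{1ex}\noindent{\bf #1.}}
\def\M{{\cal M}}
\def\X{{\cal X}}
\def\Menum{\M_{enum}^{semi}}
\def\geqm{\stackrel\times\geq}
\def\eps{\varepsilon}

\begin{document}

\title{\sc On the Number of Revisions\\ of Computable Universal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Solomonoff's universal prior can be computed in the limit, but
no halting algorithm computes a prior which dominates all computable
measures. Hutter determined, for seven computability classes of
(semi)measures, which of them contain an element dominating which others.
We refine this classification by counting how often an algorithm has to
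revise the value it assigns to a string of length $n$. Let $g$ and $h$ be
computable and nondecreasing. We show that some universal semimeasure can
be enumerated with $g(n)$ revisions if and only if $\sum_n n/(g(n)+1)$
converges. The same number of revisions suffices to approximate a proper
measure which dominates all enumerable semimeasures. Revising in both
directions saves at most a polylogarithmic factor, since
$\Omega(n^2/\log^3n)$ revisions remain necessary. The (semi)measures with
$h$ revisions are dominated by one with $g$ revisions if and only if
$g/(h+1)\to\infty$. In particular, every unbounded $g$ suffices to dominate
the computable measures, and no bounded one does.
\end{abstract}

\section{Introduction}\label{secIntro}

A Bayesian predictor learns an unknown distribution $\mu$ if its prior is
at least a constant multiple of $\mu$. Solomonoff's prior $M$ has this
dominance property for every computable measure, and even for every
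enumerable semimeasure \cite{ZL70,Sol78}. The price is that an algorithm
for $M(x)$ can only issue a sequence of guesses, each of which may have to
be revised later.

Hutter \cite[Th.4]{Hut03}, with proofs in \cite{Hut06}, classified the
existence of dominating priors for finitely computable, estimable,
enumerable and approximable (semi)measures. There are four basic facts.
Some enumerable semimeasure dominates all enumerable semimeasures. So does
some approximable measure. No estimable semimeasure dominates all
computable measures. No approximable semimeasure dominates all approximable
measures.

In this classification an algorithm either halts or may revise its guess
without limit. How many revisions does a universal prior really need? We
answer this for all computable nondecreasing bounds on the number of
revisions. The answer is an exact criterion in all cases but one, where a
polylogarithmic gap remains.

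\paragraph{Related work}
Schmidhuber \cite{Sch02} found a class beyond the enumerable semimeasures
which has a universal element. Leike and Hutter \cite{LeH15} located
several variants of $M$ in the arithmetical hierarchy. The oracles which
compute a measure dominating $M$ are exactly those of PA degree, by
Franklin, Stephan and Yu \cite{FSY11} and Greenberg, Miller and Nies
\cite{GMN21}. These results do not determine the number of revisions.
Counting revisions goes back to Putnam \cite{Put65} and Ershov
\cite{Ers68}. The closest quantitative result we know is by Beigel et al.\
\cite{BBF06}: an algorithm which lists candidates for the Kolmogorov
complexity of $n$-bit strings needs $\Omega(n)$ candidates. That result
concerns one fixed function, whereas our lower bounds must hold for every
dominating prior. The convergence questions of \cite{Hut03} are pursued in
\cite{HM07,LaH15}.

\paragraph{Contents}
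Section \ref{secCC} defines the classes of (semi)measures with few
revisions. Section \ref{secMain} states the classification. Section
\ref{secUp} constructs the dominating priors, and Section \ref{secDiag}
proves the negative results that follow by diagonalization. Sections
\ref{secEnum} and \ref{secAppr} contain the two lower bounds, which are the
main work. Section \ref{secConc} concludes.

\paragraph{Notation}
The alphabet $\X\supseteq\{0,1\}$ is finite and has $b$ symbols. The empty
string is $\epsilon$, and $\ell(x)$ is the length of $x$. A string counts
as a prefix and as an extension of itself. We view strings as nodes of a
tree, in which the strings $xa$ with $a\in\X$ are the children of $x$.
The symbol $\log$ denotes the binary logarithm.

\section{Computability Concepts}\label{secCC}

A {\em semimeasure} is a function $\nu:\X^*\to[0,1]$ with
$\nu(x)\geq\sum_a\nu(xa)$. It is a {\em measure} if equality always holds
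and $\nu(\epsilon)=1$. We say that $\rho$ {\em dominates} $\nu$ if
$\rho\geq c\nu$ for some $c>0$. As in \cite{Hut03}, $\M_1\geqm\M_2$ means
that one element of $\M_1$ dominates every element of $\M_2$.

An {\em approximation} of $\nu$ is a total computable function
$\phi:\X^*\times\mathbb N\to\mathbb Q$ with $\lim_t\phi(x,t)=\nu(x)$. If
$\phi$ can be chosen nondecreasing in $t$, then $\nu$ is {\em enumerable}.
We use Levin's theorem \cite{ZL70} that the class $\Menum$ of enumerable
semimeasures contains an element $M$ dominating all its elements. We fix a
nonnegative nondecreasing approximation $M_t$ of $M$.

\begin{definition}[Revisions]\label{defRev}
A {\em revision} of $\phi$ at $x$ is a time $t$ with
$\phi(x,t+1)\neq\phi(x,t)$. For $g:\mathbb N\to\mathbb N$,
\begin{itemize}
\item $\M_g^{semi}$ is the class of semimeasures which have an
approximation with at most $g(\ell(x))$ revisions at each $x$,
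\item $\M_g^{msr}$ is the class of measures in $\M_g^{semi}$,
\item $\M_g^{\uparrow}$ is the class of semimeasures which have such an
approximation that is also nondecreasing in $t$.
\end{itemize}
\end{definition}

\noindent The intermediate guesses $\phi(\cdot,t)$ need not be
semimeasures. All members of these classes are rational-valued, so their
values at finitely many strings can be built into $\phi$ and need no
revision.

For $g=0$ we obtain the finitely computable (semi)measures. The estimable
ones, which can be computed to any requested accuracy, are equivalent to
these as far as dominance is concerned. Indeed, for estimable $\nu$ compute
a rational $r(x)$ between $\nu(x)+(2b)^{-\ell(x)}$ and
$\nu(x)+2(2b)^{-\ell(x)}$. Then $r/3\in\M_0^{semi}$ dominates $\nu$, and
Lemma \ref{lemMsr} below turns it into a measure.

\section{Universal (Semi)Measures with Few Revisions}\label{secMain}

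\begin{theorem}[Universal (semi)measures with few revisions]\label{thMain}
Let $g,h:\mathbb N\to\mathbb N$ be computable and nondecreasing.
\begin{itemize}
\item[$i)$] $\M_g^\uparrow\geqm\Menum$ holds if and only if
\begin{equation}\label{eqSum}
 \sum_n\frac{n}{g(n)+1}<\infty.
\end{equation}
\item[$ii)$] If (\ref{eqSum}) holds, then $\M_g^{msr}\geqm\Menum$.
Conversely, let $\phi$ be any approximation of any semimeasure which
dominates $M$. For all large $N$ there is a string of length $N$ whose
prefixes together have at least $cN^3/\log^3N$ revisions, where $c>0$ is an
absolute constant. Hence $\M_g^{semi}\geqm\Menum$ implies
$g(n)=\Omega(n^2/\log^3n)$.
\item[$iii)$] Each of $\M_g^{msr}\geqm\M_h^{semi}$ and
$\M_g^{semi}\geqm\M_h^{msr}$ holds if and only if
$g(n)/(h(n)+1)\to\infty$. For $h=0$ this is also equivalent to
$\M_g^\uparrow\geqm\M_0^{semi}$.
\item[$iv)$] $\Menum\geqm\M_h^{msr}$ holds if and only if $h$ is
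identically zero.
\end{itemize}
\end{theorem}

\begin{tablex}[Existence of universal (semi)measures]\label{tabMain}
Each entry says when the class of the row contains an element dominating
the class of the column. Entries marked $*$ are from \cite[Th.4]{Hut03}.
The others follow from Theorem \ref{thMain}.
\begin{center}\small\upshape
\begin{tabular}{|c||c|c|c|c|}\hline
 & computable & $\M_h$, $h\not\equiv0$ & $\Menum$ & approx.\\ \hline\hline
$\M_g^\uparrow$ & iff $g\to\infty$ & no & iff (\ref{eqSum}) & no$^*$\\ \hline
$\M_g^{semi},\ \M_g^{msr}$ & iff $g\to\infty$ & iff $g/h\to\infty$ &
\begin{tabular}{c}if (\ref{eqSum}); only if\\ $g=\Omega(n^2/\log^3n)$\end{tabular}
 & no$^*$\\ \hline
$\Menum$ & yes$^*$ & no & yes$^*$ & no$^*$\\ \hline
approximable & yes$^*$ & yes & yes$^*$ & no$^*$\\ \hline
\end{tabular}
\end{center}
\end{tablex}

\noindent Parts $(i)$ and $(ii)$ sharpen the two positive cases of Hutter's
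theorem, which are due to Levin and Solomonoff. For instance, a universal
semimeasure can be enumerated with $n^2\log^2n$ revisions, but not with
$n^2\log n$. The case $g=h=0$ of $(iii)$ is Hutter's negative result for
estimable semimeasures. The case $g=h$ shows that the lack of a universal
element, which he proved for the approximable class, occurs for every bound
on the revisions.

Dominance implies rapid posterior convergence \cite[Th.10]{Hut03}. So by
$(iii)$ a measure with only $O(\log\log n)$ revisions can predict every
computable measure. It is the extension to all enumerable semimeasures that
costs about $n^2$.

Hutter's table is the same for discrete semimeasures, i.e.\ for functions
$P\geq0$ with $\sum_xP(x)\leq1$. Table \ref{tabMain} is not. If $m$ is a
universal enumerable discrete semimeasure, then rounding
$(m(x)+(2b)^{-\ell(x)})/8$ up to a power of two gives another one with only
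$O(n)$ revisions. The second factor of $n$ is the cost of keeping the
values consistent along the tree.

\section{Construction of Universal Priors}\label{secUp}

We first show that measures cost only a constant factor more than
semimeasures. The idea is to send the mass lost at each node down a path of
its own.

\begin{lemma}[From semimeasures to measures]\label{lemMsr}
If $g$ is nondecreasing and $\rho\in\M_g^{semi}$, then some
$\xi\in\M_{(b+2)g}^{msr}$ satisfies $\xi\geq\rho$.
\end{lemma}

\begin{proof}
Let $d(x)=\rho(x)-\sum_a\rho(xa)$. For $k\geq0$ put $e(x10^k)=d(x)$ and
$e(0^k)=1-\rho(\epsilon)$, and let $e$ vanish elsewhere. Then
$\sum_ae(ya)=e(y)+d(y)$, so $\xi=\rho+e$ is a measure. The value $\xi(y)$
is computed from the values of $\rho$ at $b+2$ or fewer strings, none
longer than $y$.
\end{proof}

\paragraph{Sufficiency in $(i)$ and $(ii)$}
We round up and absorb the error by a small discount at each level. This
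device is standard, and level-dependent slack is also used in list labeling
\cite{IKR81}. Let $\eps_n=\min\{1,2b(n+1)/g(n)\}$, read as $1$ if $g(n)=0$,
and let $c_n=\prod_{m\leq n}(1+\eps_m)^{-1}$. By (\ref{eqSum}) we have
$\sum_n\eps_n<\infty$, so $\inf_nc_n>0$.

For $\ell(x)=n$ put $\bar M_t(x)=(M_t(x)+b^{-n})/2$. Let $r_t(x)$ be the
least number $(1+\eps_n)^{-j}$, $j\in\mathbb N$, which is at least
$\bar M_t(x)$. It is nondecreasing in $t$, and the limits satisfy
$\bar M(x)\leq r(x)\leq(1+\eps_n)\bar M(x)$. Define $\rho(x)=c_nr(x)$. Then
\[
 \sum_a\rho(xa)\leq c_{n+1}(1+\eps_{n+1})\sum_a\bar M(xa)
 \leq c_n\bar M(x)\leq\rho(x)\leq1,
\]
so $\rho$ is a semimeasure dominating $M$. The number of revisions at $x$
is at most $\ln(2b^n)/\ln(1+\eps_n)\leq2b(n+1)/\eps_n$. This equals $g(n)$
for all but finitely many $n$, and the remaining values can be built in.
Thus $\rho\in\M_g^\uparrow$. To obtain a measure, carry out the
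construction for $\lfloor g/(b+2)\rfloor$, which also satisfies
(\ref{eqSum}), and apply Lemma \ref{lemMsr}.\qed

\paragraph{Sufficiency in $(iii)$}
Let $\phi_1,\phi_2,\ldots$ list the partial computable functions from
$\X^*\times\mathbb N$ to $\mathbb Q$. We turn $\phi_e$ into an
approximation of a semimeasure $\nu_e$, starting from the zero function.
In round $d=0,1,\ldots$ we search for a time $t$, later than that of the
previous round, such that on the strings $x$ of length at most $d$
\begin{itemize}
\item $\phi_e(x,s)$ is defined for all $s\leq t$ and shows at most
$h(\ell(x))$ revisions,
\item $\phi_e(\cdot,t)$ satisfies the conditions on a semimeasure.
\end{itemize}
If we find $t$, the new guess is $\phi_e(\cdot,t)$ on these strings and
zero on longer ones. Every guess is a semimeasure, and there are at most
$h(\ell(x))+1$ revisions at $x$. If $\phi_e$ witnesses
$\nu\in\M_h^{semi}$, then every search succeeds and $\nu_e=\nu$.

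Put $k(0)=0$ and $k(n)=\lfloor g(n)/((b+2)(h(n)+1))\rfloor$ for $n\geq1$.
For $e,n\geq1$ let $m_e(n)$ be the largest $m<n$ with $k(m)<e$. For
$\ell(x)=n$ define
\[
 \rho(x)=b^{-2n}+\frac12\sum_{e=1}^{k(n)}2^{-e}\,b^{-2m_e(n)}\,\nu_e(x).
\]
Compare $\sum_a\rho(xa)$ with $\rho(x)$. An index $e$ present at both
lengths has the same coefficient at both. An index present only at length
$n+1$ has $m_e(n+1)=n$, so all such indices together contribute at most
$b^{-2n}/2$. The first terms contribute $b^{-2n-1}\leq b^{-2n}/2$. Hence
$\rho$ is a semimeasure.

Since $k(n)\to\infty$, each $\nu_e$ is eventually present with a constant
coefficient. As $\rho$ is positive, it dominates $\nu_e$. It has at most
$\lfloor g(n)/(b+2)\rfloor$ revisions at length $n$, so Lemma \ref{lemMsr}
gives the required measure. If $h=0$, each $\nu_e(x)$ is revised only from
zero upwards, and $\rho\in\M_g^\uparrow$.\qed

\section{Diagonalization}\label{secDiag}

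Against a computable prior one follows the less probable symbol
\cite{Hut06}. We do the same, but only at places where the prior has
already made nearly all of its revisions.

\paragraph{Necessity in $(iii)$}
Suppose that $g(n)\leq C(h(n)+1)$ for an integer $C$ and infinitely many
$n$. If $h$ is bounded, replace it by $0$ and enlarge $C$. We can then
choose an infinite computable set $I$ of such $n\geq1$ with
$h(n')\geq2h(n)$ whenever $n<n'$ are in $I$. Let $\phi$ witness
$\rho\in\M_g^{semi}$.

Call a binary string $x$ a {\em fork} if $n=\ell(x)+1\in I$. Its {\em type}
is $\lfloor r/(\lfloor h(n)/2\rfloor+1)\rfloor$, where $r$ is the total
number of revisions at $x0$ and $x1$. Types are at most $4C$. Take the
largest $j$ for which there is a binary $y$ such that every binary
extension of $y$ extends to a fork of type at least $j$. The value $j=0$
qualifies. By maximality we can lengthen $y$ so that no fork extending $y$
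has type greater than $j$.

Given a binary $z$ extending $y$, we can search for a fork $F(z)$ extending
$z$ and a time $t(z)$ by which its type is seen to be at least $j$. After
$t(z)$ there are at most $h(n)/2$ revisions at $F(z)0$ and $F(z)1$, where
$n$ is their length. Call the one with the smaller $\rho$-value
{\em preferred}, and $F(z)0$ in case of a tie. Let $z_0=y$ and let
$z_{i+1}$ be the preferred child of $F(z_i)$. Then
$\rho(z_i)\leq2^{-i}$. So $\rho$ does not dominate the point measure $\mu$
on the sequence $\lim_iz_i$.

It remains to show that $\mu\in\M_h^{msr}$. Given $x$, start with $z=y$.
As long as $x$ extends $F(z)a$ for some $a\in\{0,1\}$, record the condition
``$F(z)a$ is preferred'' and replace $z$ by $F(z)a$. Then $\mu(x)=1$ if and
only if $x$ is a prefix of the last $F(z)$ and all recorded conditions
hold. At time $t$ we evaluate the condition for $z$ using
$\phi(\cdot,\max\{t,t(z)\})$. The number of revisions is at most
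$\sum_{n\in I,\,n\leq\ell(x)}h(n)/2\leq h(\ell(x))$.\qed

\paragraph{Proof of $(iv)$}
For $h=0$ take $M$. Otherwise $h(n)\geq1$ for almost all $n$, so it
suffices to find a measure with one revision per string which $M$ does not
dominate. Let $x_{j,m}=1^j0^{m+1}1$. For each $j\geq0$ keep a marker $s_j$,
initially $0$. At stage $s\geq1$ move it to $s$ if
$M_s(x_{j,s_j})>4^{-j}$. The strings $x_{j,m}$ are pairwise incomparable,
so each marker comes to rest. Using the final positions, let $\mu$ give
mass $2^{-j-1}$ to the sequence $x_{j,s_j}0^\infty$. Since
$M(x_{j,s_j})\leq4^{-j}$, $M$ does not dominate $\mu$.

At time $t$ guess $\mu(x)$ from the markers of stage $\max\{t,\ell(x)\}$.
The guess at $1^j$ is always $2^{-j}$. At $1^j0^{m+1}$ it depends on
whether $s_j\geq m$, which changes at most once. At $x_{j,m}0^k$ it depends
on whether $s_j=m$, which after stage $m$ can only turn from true to false.
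At all other strings it is zero.\qed

\section{The Lower Bound for Enumerable Priors}\label{secEnum}

Both lower bounds are proved by a game on a tree, a method used by G\'acs
\cite{Gac83}. In both, the adversary adds mass where the prior has least to
spare. This idea comes from the lower bounds for list labeling
\cite{DZ90,BKS15}. We use no results from these papers.

The game is played on the binary strings up to some finite length and has a
{\em cap} $C$. Adversary builds a function $\nu$, initially zero. In each
round Prior shows a {\em table}, i.e.\ a rational function $Q\geq\nu$ with
$Q(\epsilon)\leq C$ and $Q(x)\geq Q(x0)+Q(x1)$ at inner nodes. Adversary
may then {\em deposit} a rational amount $u\geq0$ at a node $z$, which adds
$u$ to $\nu$ at every prefix of $z$. A {\em change} at $x$ occurs when two
consecutive tables differ at $x$.

\begin{lemma}[A universal prior can always answer]\label{lemGame}
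Let $\rho$ be a semimeasure dominating $M$, with an approximation $\phi$
that has finitely many revisions at each string. For $j\geq1$ let a game
with cap $j^3$ and a strategy of Adversary be given, computably in $j$.
Let Prior always search for a time $t$, later than the last one used, at
which $j^3\phi(\cdot,t)$ is a legal table. If Adversary deposits at most
$1$ in each of these plays, then for all large $j$ every search succeeds.
\end{lemma}

\begin{proof}
The deposits in play $j$ form a semimeasure $\nu_j$. It is enumerable
uniformly in $j$, whether or not the searches succeed. So $\rho$ dominates
$\sum_j\nu_j/(2j^2)$, and $j^3\rho\geq\nu_j$ for all large $j$. Then
$j^3\rho$ is always a legal table, and on a finite tree
$\phi(\cdot,t)=\rho$ for all large $t$.
\end{proof}

\noindent In these plays the number of changes at $x$ is at most the number
of revisions at $x$.

For the rest of this section assume that the tables are nondecreasing in
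time and change at most $g(\ell(x))$ times at $x$. Say that length $n$ has
{\em leverage} $\kappa$ if Adversary has a procedure which, from any
position and for any $y$ of length $n$ and rational $v>0$, reaches
$Q(y)\geq v$ in finitely many rounds while depositing at most $v/\kappa$.
The procedure must be computable and work in a tree of known finite depth.
Every length has leverage $1$, and a leverage at one length is also one at
all smaller lengths.

\begin{lemma}[Gaining leverage]\label{lemLev}
Let $N$ exceed a suitable absolute constant, and suppose that
\[
 \eta=\eta(N):=\min\Big\{1,\frac{N^2}{192(g(3N)+1)}\Big\}\ \geq\ N^{-2}.
\]
If length $6N$ has leverage $\kappa$, then length $N$ has leverage
$(1+\eta/2)\kappa$.
\end{lemma}

\begin{proof}
Fix $y$ of length $N$ and a target $v$. We first describe what Adversary
does at one extension $p$ of $y$ of length $2N$.

{\em Demands.} For each extension $z$ of $p$ of length $3N$, Adversary
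keeps a demand $D(z)$, initially zero. To raise it by $u$ he takes an
unused extension of $z$ of length $6N$ and drives its value to at least
$u$, at cost at most $u/\kappa$. Tables never decrease, so afterwards
$Q(z)\geq D(z)$. This can be done $2^{3N}$ times. For extensions $x$ of $p$
of length at most $3N$, let $D(x)$ be the sum of the demands of the $z$
extending $x$, and put
\[
 w(x)=2^{2N-\ell(x)},\qquad \psi(x)=\frac{Q(x)-D(x)}{w(x)}.
\]
Between raises we have $\psi\geq0$ and
$\psi(x)\geq(\psi(x0)+\psi(x1))/2$.

Adversary begins by raising one demand to $2^{-N}v$. Then he plays up to
$\lfloor N/2\rfloor$ phases. A phase that starts with $D(p)=s$ has $2^{2N}$
steps and doubles $D(p)$. In each step he first checks whether
$Q(p)\geq(1+\eta)D(p)$, and if so he is finished with $p$. Otherwise he
walks from $p$ to length $3N$, always taking a child with smaller $\psi$,
and raises the demand there by $u=2^{-2N}s$. Fewer than $2^{3N}$ raises are
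made in all.

{\em A complete phase forces many changes.} Let $\theta=16\eta s/N$ and
$d(x)=|\psi(x0)-\psi(x1)|$. Summing over the extensions $x$ of $p$ of
length less than $3N$, define
\[
 \Phi=\sum_xw(x0)\min\{d(x),\theta\},\qquad\mbox{so that}\quad
 0\leq\Phi\leq\theta N/2.
\]
A walk starts with $\psi(p)<2\eta s$, and on leaving $x$ the value $\psi$
falls by at least $d(x)/2$. Hence fewer than $N/2$ of its $N$ inner nodes
have $d(x)>\theta/2$. The raise increases $d(x)$ at each of the $N$ nodes
by $u/w(x0)\leq2^{-N}s\leq\theta/2$. So no term of $\Phi$ decreases, and at
least $N/2$ terms grow by $u$. Over the phase the raises add at least
$sN/2$ to $\Phi$.

A change of $Q$ at $x'$ affects only the term of the parent of $x'$, and by
at most $\theta w(x')$. Give this change the weight $w(x')$. The changes at
lengths $2N+1,\ldots,3N$ in a complete phase then have total weight at
least
\[
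 \frac{sN/2-\theta N/2}{\theta}=\frac{N^2}{32\eta}-\frac N2
 \geq\frac{N^2}{64\eta}\geq3(g(3N)+1).
\]
In the whole game they have weight at most $Ng(3N)$. So the
$\lfloor N/2\rfloor\geq N/3$ phases cannot all be completed, and Adversary
finishes with
\[
 Q(p)\geq(1+\eta)D(p),\qquad 2^{-N}v\leq D(p)\leq2^{-N/2}v.
\]

{\em Adding up.} He treats the $2^N$ nodes $p$ one after another until
$\sum_pD(p)\geq v/(1+\eta)$. Since tables never decrease, $Q(y)\geq v$ at
that point. Moreover
\[
 \sum_pD(p)\leq\frac v{1+\eta}+2^{-N/2}v\leq\frac v{1+\eta/2},
\]
because $2^{-N/2}\leq\eta/6$ for large $N$. The cost is at most
$\sum_pD(p)/\kappa$.
\end{proof}

\paragraph{Necessity in $(i)$}
Suppose that (\ref{eqSum}) fails. Its terms with
$3\cdot6^k\leq n<3\cdot6^{k+1}$ sum to at most
$324\cdot36^k/(g(3\cdot6^k)+1)$. Hence $\sum_k\eta(6^k)=\infty$. This stays
true if we omit small $k$ and those $k$ with $\eta(6^k)<36^{-k}$. Applying
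Lemma \ref{lemLev} to finitely many of the remaining $k$, from the largest
to the smallest, we find for each $j$, computably, a procedure with
leverage at least $2j^3$ at the root. With deposits of at most $1$ it
reaches $Q(\epsilon)\geq2j^3$ if Prior keeps answering, which exceeds the
cap $j^3$. By Lemma \ref{lemGame}, no $\rho\in\M_g^\uparrow$ dominates
$M$.\qed

\section{The Lower Bound for Approximable Priors}\label{secAppr}

Now the tables may also decrease, so a value that has been driven up need
not stay up. Adversary therefore resumes his work at a node whenever its
value drops. Prior can defeat such an attempt, but only by making many
changes along a noticeable fraction of the paths. Adversary then restricts
attention to these paths and starts again, so that the changes accumulate.

Consider the game of depth $N$ with cap $N^3$. For a leaf $u$, i.e.\ a
string of length $N$, let $R(u)$ be the total number of changes so far at
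the prefixes of $u$. Adversary stops as soon as some $R(u)$ reaches $N^3$,
so in the analysis we assume that this does not happen. Put
\[
 k=\lceil\log(2N^4)\rceil,\quad L=4\lfloor N/(16k)\rfloor,\quad
 X=\frac{L^2}{4096},\quad \theta=\frac{32}L,\quad f=\frac1{128}.
\]

\begin{lemma}[One phase]\label{lemPhase}
Let $N$ exceed a suitable absolute constant, and let $S$ be a set of at
least $2^{0.9N}$ leaves. From any position, Adversary can force in finitely
many rounds that $R(u)$ grows by at least $X$ for at least $N^{-32}|S|$
leaves $u\in S$. He deposits at most $1/N$, and his strategy is computable
from $N$ and $S$.
\end{lemma}

\begin{proof}
{\em Ranks and exits.} Let $S_x$ be the set of leaves in $S$ which extend
$x$. We consider only nodes with $S_x\neq\emptyset$. If $x$ has two such
children, call the one with fewer leaves {\em light} and write it $x^-$,
taking $x0$ in case of a tie. Write $x^+$ for the other one. A step to a
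light child is a {\em light turn}, and it at least halves $|S_x|$.

A leaf in $S$ is {\em short} if its path has fewer than $kL\leq N/4$ light
turns. A leaf is determined by the positions of its light turns, so there
are at most $\sum_{j\leq N/4}\binom Nj\leq2^{0.82N}$ short leaves. Call a
leaf {\em good} if it is short or if $R$ has grown by at least $X$ on it
since the phase began.

The root has {\em rank} $k$. A light child has rank $i$, where $0\leq i<k$,
if the path to it has exactly $(k-i)L$ light turns. Let $y$ have rank
$i\geq1$. Its {\em exits} are the nodes of rank $i-1$ extending $y$, and
the leaves in $S_y$ which extend no such node. Exits of the second kind are
short. The sets $S_z$ of the exits $z$ partition $S_y$.

{\em The procedure.} For $y$ of rank $i$ and rational $v>0$ we define a
procedure ${\rm Raise}(y,v)$. It keeps its state between calls, and it is
called only when the current table has $Q(y)<v$. Each call takes one round.
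It may {\em give up}, after which it is not called again. We show by
induction on $i$:
\begin{itemize}
\item[(a)] It can be called only finitely often, and it deposits at most
$2^{-i}v$ in all.
\item[(b)] If it gives up, then a fraction of at least $f^iN^{-3}$ of $S_y$
is good.
\end{itemize}
For $i=0$ it deposits $v$ at $y$. It is never called again and never gives
up.

Let $i\geq1$, and write $w(x)=|S_x|/|S_y|$. The procedure picks exits, and
marks each picked exit as {\em live} or {\em failed}. For $x$ between $y$
and the exits put
\[
 D(x)=2\sum_{z\ {\rm live}}w(z)-2\sum_{z\ {\rm failed}}w(z),\qquad
 \psi(x)=\frac{Q(x)/v-D(x)}{w(x)},
\]
where $z$ ranges over the exits extending $x$. A call performs the first
action that applies.
\begin{enumerate}
\item If some live exit $z$ has $Q(z)<4vw(z)$, call ${\rm Raise}(z,4vw(z))$
for the first such $z$. If that gives up, mark $z$ as failed.
\item If the failed exits have total weight at least $f$, or the picked
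exits have total weight at least $1/16$, give up.
\item Walk from $y$ to an exit $z$, always taking a child with smaller
$\psi$, and the light one in case of a tie. Pick $z$ and mark it as live.
If it is not of rank $i-1$, change the mark to failed at once.
\end{enumerate}

In action 3 the exit $z$ is new. Indeed, $\psi(x)$ is at least the
$w$-weighted mean of $\psi$ over the children of $x$, so $\psi$ does not
increase along the walk. It starts at $\psi(y)<1+2f<2$. But $\psi\geq2$ at
failed exits, and also at live exits, since action 1 does not apply. As $z$
is new, the walk ends with $\psi(z)\geq0$.

{\em Proof of (a).} There are finitely many exits, each is picked at most
once, and each subprocedure is called finitely often. An exit of rank $i-1$
has weight at most $2^{-L}$, so the picked exits of this rank weigh at most
$1/16+2^{-L}\leq1/8$. The total deposit is at most
$2^{-(i-1)}\cdot4v/8=2^{-i}v$.

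{\em Proof of (b).} If the failed exits have weight at least $f$, then (b)
follows from the induction hypothesis, since each of them is a short leaf
or has given up. So suppose that they have weight less than $f$, and the
picked exits have weight at least $1/16$. Let $d(x)=\psi(x^+)-\psi(x^-)$
and
\[
 \Phi=\sum_xw(x^-)\min\{\max\{d(x),0\},\theta\}.
\]
The sum is over the nodes with two children which extend $y$ and are proper
prefixes of exits. A path from $y$ to an exit has at most $L$ light turns,
so $\sum_xw(x^-)\leq L$ and $0\leq\Phi\leq\theta L$. Three kinds of events
affect $\Phi$.

First, a new exit $z$ is marked as live. Where the walk went to $x^+$, the
value $d(x)$ is negative and decreases, so the term stays zero. At a light
turn, $d(x)\geq0$ grows by $2w(z)/w(x^-)$. So no term decreases. Now let
$z$ have rank $i-1$, so that the walk has $L$ light turns. At each of them
$\psi$ fell by at least $d(x)/2$, and the total fall was less than $2$.
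Hence fewer than $8/\theta=L/4$ of them have $d(x)>\theta/2$. All but the
last $L/4$ of them have $2w(z)/w(x^-)\leq2\cdot2^{-L/4}\leq\theta/2$. So at
least $L/2$ terms grow by $2w(z)$, and $\Phi$ grows by at least $Lw(z)$.

Second, a live exit $z$ is marked as failed. Only the terms at light turns
on the path to $z$ can decrease, each by at most $4w(z)$. So $\Phi$ falls
by at most $4Lw(z)$.

Third, Prior shows a new table, possibly between two calls. The term of $x$
is affected only if $Q$ changes at a child $x'$ of $x$, and then by at most
$\theta w(x^-)\leq\theta w(x')$.

Let $A$ be the average growth of $R$ over $S_y$ since the phase began. A
change at $x'$ contributes $w(x')$ to $A$, so events of the third kind
lower $\Phi$ by at most $\theta A$ in all. The picked exits of rank $i-1$
have weight at least $1/16-f$. Therefore
\[
 L\Big(\frac1{16}-f\Big)-4Lf-\theta A\leq\theta L,
 \qquad\mbox{whence}\qquad
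 A\geq\frac{3L^2}{4096}-L\geq2X
\]
for large $N$. No leaf has growth above $N^3$. So a fraction of at least
$X/N^3\geq N^{-3}$ of $S_y$ has growth at least $X$. This proves (b).

{\em The phase.} Adversary calls ${\rm Raise}(\epsilon,2N^3)$ in every
round, which is allowed because of the cap. By (a) it eventually gives up,
having deposited at most $2^{-k}\cdot2N^3\leq1/N$. By (b) the number of
good leaves is at least
\[
 f^kN^{-3}|S|\geq(4N^4)^{-7}N^{-3}|S|\geq2N^{-32}|S|
\]
for large $N$. At most $2^{0.82N}\leq N^{-32}|S|$ of them are short.
\end{proof}

\paragraph{The lower bound in $(ii)$}
For large $N$, Adversary starts with the set $S$ of all leaves and plays
$P=\lfloor N/(320\log N)\rfloor$ phases. After each phase he keeps only the
leaves of $S$ on which $R$ grew by at least $X$. Throughout,
$|S|\geq2^NN^{-32P}\geq2^{0.9N}$, so Lemma \ref{lemPhase} applies. He
deposits at most $P/N\leq1$. When he stops, some leaf has
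\[
 R(u)\geq\min\{N^3,PX\}\geq cN^3/\log^3N
\]
for an absolute constant $c>0$. For small $N$ he does nothing.

Let $\phi$ approximate a semimeasure dominating $M$. If $\phi$ has
infinitely many revisions at some string, the claim is trivial. Otherwise
Lemma \ref{lemGame} with $j=N$ shows that for all large $N$ the play
against $\phi$ is completed. The prefixes of $u$ then have at least $R(u)$
revisions. If $\phi$ obeys the bound $g$, they have at most $(N+1)g(N)$.
This completes the proof of Theorem \ref{thMain}.\qed

\section{Conclusions}\label{secConc}

We refined Hutter's classification of universal priors by the number of
revisions an algorithm may make. For dominating the computable measures,
any unbounded number will do. For dominating the enumerable semimeasures,
$n^{2+o(1)}$ revisions are necessary and sufficient, whether the prior is
an enumerable semimeasure, an approximable semimeasure or an approximable
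measure. In the enumerable case the exact criterion is the convergence of
$\sum_nn/(g(n)+1)$.

We have not found the exact criterion when values may also be revised
downwards. Our bounds there are $\Omega(n^2/\log^3n)$ and
$O(n^2\log^{1+\delta}n)$ for every $\delta>0$. It remains open whether
downward revisions allow any $g$ for which (\ref{eqSum}) fails.

\end{document}
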